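\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\de{{\rm d}}
\def\ve{{\varepsilon}}
\def\vt{{\vartheta}}
\def\R{{\mathbb R}}
\def\cH{{\mathcal H}}
\def\cM{{\mathcal M}}
\DeclareMathOperator{\supp}{supp}

\title{On penalized estimation for chaotic systems with small noise: the selected model counts Lyapunov exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamical system with noise of size $\ve$ is observed up to time $T\sim\tau\log(1/\ve)$. Its drift is estimated by minimum distance with an $l^p$-penalty of weight $\ve^\alpha$, where $0\le p<1$ and $0<\alpha<1-p$. We prove that the Lyapunov spectrum determines the size of the selected model. For a dictionary in general position the estimator keeps the $s$ true terms and selects exactly $\max(s,k)$ terms, where $k$ is the number of exponents larger than $(1-p-\alpha)/\tau$. For autonomous models that are linear in the parameter, $k$ is replaced by $k+1$. We find the limit law of the false coefficients and the exact horizon beyond which no tuning gives the oracle properties. We also show that a model with $j$ effective parameters is estimated consistently up to time $\log(1/\ve)/\chi_{j+1}$, where $\chi_{j+1}$ is the $(j+1)$-th exponent, and that discarding the known initial value restores correct selection for every $\tau$. Neither hyperbolicity nor ergodicity is assumed.
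\end{abstract}

\medskip
{\bf Keywords:} small noise, minimum distance estimation, Lasso-type estimation, model selection, Lyapunov exponents, oracle properties.

\section{Introduction}

A common way to identify a differential equation is to write its right-hand side in a dictionary of candidate terms, and to choose the coefficients whose solution is nearest to the observed path. A penalty is added to remove superfluous terms. Since real systems are perturbed by noise, one wants to know when the terms that survive are the true ones.

\citet{DI18} studied this question for $\de X_t=S(\theta,t,X_t)\de t+\ve\,\de W_t$, also allowing memory in the drift, and for the contrast
\begin{equation}\label{contrast}
Z_\ve(\theta)=\|X-x(\theta)\|+\lambda_\ve\sum_{j=1}^q|\theta_j|^p ,
\end{equation}
where $x(\theta)$ is the noiseless solution. They combined the minimum distance theory of \citet{Kut94} with the methods of \citet{KF00} and \citet{Zou06}, and gave consistency, limit laws and oracle properties as $\ve\to0$ on a fixed time interval. Selection over long intervals has been studied for ergodic diffusions by means of likelihood-type contrasts \citep{DI12,MPP25}, which do not involve $x(\theta)$.

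The fixed-interval theory rests on the closeness of $X$ to $x(\theta^*)$, where $\theta^*$ is the true parameter. For a chaotic system with Lyapunov exponents $\chi_1\ge\chi_2\ge\cdots$, this closeness is lost at the predictability horizon $\log(1/\ve)/\chi_1$. The difficulty of fitting long chaotic trajectories is well documented \citep{PS04,SM16}. Under observation noise, \citet{MN20} proved that least squares is consistent for families of zero entropy and can be inconsistent otherwise. We know of no earlier result that says which model is selected by penalized trajectory fitting beyond the predictability horizon.

We answer this question for $T\sim\tau\log(1/\ve)$, with $\tau$ arbitrarily large. The mechanism is that each free parameter, moved by an amount of order $\ve$, cancels the effect of the noise in one unstable direction. For a dictionary in general position this has the following consequences.
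\begin{itemize}
\item A model with $j$ parameters that contains the true one follows the data, and is estimated consistently, until time $\log(1/\ve)/\chi_{j+1}$. It does so for all $\tau$ if $\chi_{j+1}\le0$. The estimator that knows the true model can be inconsistent while an overparametrized one is asymptotically normal.
\item For $p<1$ and $\lambda_\ve=\ve^\alpha$, the minimizer of \eqref{contrast} has exactly
\[
\max\big(s,\ \#\{i:\tau\chi_i>1-p-\alpha\}\big)
\]
nonzero coordinates, where $s$ is the size of the true model. The false coordinates solve an $l^p$ interpolation problem with Gaussian data.
\item For $0<p<1$, correct selection with a vanishing penalty is possible if $\tau\chi_{s+1}<1-p$ and impossible if $\tau\chi_{s+1}>1-p$. It becomes possible for every $\tau$ if the known initial value is treated as unknown.
\end{itemize}
In an autonomous model that is linear in $\theta$, one parameter only sets the speed of the clock, and the counts shift by one. Systems with more unstable directions than terms are not unusual. The 40-dimensional Lorenz-96 equation has four terms and, numerically, thirteen positive exponents \citep{TDT10}.

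Several ingredients have precedents. Shadowing of perturbed orbits is classical under uniform or nonuniform hyperbolicity \citep{Bow75,Kat80}, and we use the method of Lyapunov coordinates \citep{BP02}. Shadowing by an orbit of a nearby \emph{parameter} was studied for interval maps by \citet{CKY88} and \citet{NY88}. Steering a chaotic orbit by small changes of a parameter is the idea of \citet{OGY90}. The closest precedent for our first theorem is in data assimilation. Building on the linear analysis of \citet{PVT96}, \citet{TDT10} observed numerically that a fit of the initial state breaks down when it has fewer degrees of freedom than there are positive exponents. None of these works concerns penalties or variable selection.

Section \ref{sec2} describes the model, the assumptions and the estimators. Section \ref{sec3} treats consistency, the size of the selected model and the asymptotic distribution. Section \ref{sec4} treats the adaptive estimator and the estimator with free initial value.

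\section{The Lasso-type problem on a growing time interval}\label{sec2}

Let $W$ be a $d$-dimensional Wiener process. We observe
\begin{equation}\label{model}
\de X_t=S(\theta^*,t,X_t)\,\de t+\ve\,\de W_t,\qquad X_0=x_0,\quad 0\le t\le T,
\end{equation}
where $x_0$ is nonrandom and $T=T_\ve$ is an integer with
\[
T/\log(1/\ve)\to\tau\in(0,\infty),\qquad\text{so that}\qquad e^{\gamma T}=\ve^{-\gamma\tau+o(1)}.
\]
The parameter $\theta^*$ lies in a bounded open convex set $\Theta\subset\R^q$. Its support is $J^*=\{1,\dots,s\}$, with $s\ge1$. Let $x(\theta,z)$ be the solution of $\de x_t/\de t=S(\theta,t,x_t)$ started at $z$, and put $x(\theta)=x(\theta,x_0)$. We write $|\cdot|$ for Euclidean and operator norms, $\|f\|^2=\int_0^T|f_t|^2\de t$, and
\[
R(\theta,z)=\|X-x(\theta,z)\|,\qquad R(\theta)=R(\theta,x_0).
\]

\begin{assumption}\label{A1}
$S$ is continuous. Its first and second derivatives in $(\theta,x)$ are continuous and bounded on $\bar\Theta\times[0,\infty)\times\R^d$.
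\end{assumption}

\begin{assumption}\label{A2}
There are fixed $T_0,c>0$ such that $\|x(\theta)-x(\theta^*)\|_{L_2[0,T_0]}\ge c|\theta-\theta^*|$ for all $\theta\in\bar\Theta$.
\end{assumption}

Polynomial dictionaries satisfy Assumption \ref{A1} after a smooth cut-off. Assumption \ref{A2} amounts to the usual conditions on a fixed interval, namely identifiability and a nonsingular information matrix.

Let $\Phi_t(z)=\partial_zx_t(\theta^*,z)$ and $\Phi_t=\Phi_t(x_0)$. The point $x_0$ is \emph{regular}, in the sense of Lyapunov, if there are numbers $\chi_1\ge\dots\ge\chi_d$ and a basis $V=(v_1,\dots,v_d)$ such that, as $t\to\infty$,
\[
t^{-1}\log|\Phi_tv_i|\to\chi_i,\qquad t^{-1}\log|\det\Phi_t|\to\chi_1+\dots+\chi_d .
\]
Put $\chi={\rm diag}(\chi_1,\dots,\chi_d)$, $\chi_i=-\infty$ for $i>d$, and $\chi_i^+=\max(\chi_i,0)$. The columns and the determinant of $\Phi_tVe^{-t\chi}$ have size $e^{o(t)}$. Hence, by Cramer's rule,
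\begin{equation}\label{reg}
|(\Phi_tVe^{-t\chi})^{\pm1}|\le e^{o(t)} .
\end{equation}
Let $G(\chi,\eta,K)$ be the set of points $z$ for which there is an invertible matrix $U$ such that
\begin{equation}\label{frames}
F_n=\Phi_n(z)Ue^{-n\chi}\quad\text{satisfies}\quad|F_n^{\pm1}|\le Ke^{\eta n},\qquad n=0,1,\dots
\end{equation}
This set is closed, because $U=F_0$ ranges over a compact set.

\begin{assumption}\label{A3}
The point $x_0$ is regular. For every $\eta>0$ there is $K_\eta$ such that $x_0$ is a Lebesgue density point of $G_\eta=G(\chi,\eta,K_\eta)$.
\end{assumption}

\emph{Almost every regular point satisfies Assumption \ref{A3}.} To see this, discard from each set $G(\chi',\eta',K)$ with rational data the points that are not density points. The union of the discarded sets is null. If $x_0$ is regular and was not discarded, take $\eta$ and $\chi'$ rational with $|\chi'-\chi|\le\eta/4$. By \eqref{reg}, for a large integer $K$,
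\[
x_0\in G(\chi,\eta/4,K)\subset G(\chi',\eta/2,K)\subset G(\chi,\eta,K),
\]
which proves the claim. By the theorem of \citet{Ose68}, almost every point of a bounded invariant region of an autonomous volume-preserving system is regular. For dissipative systems see \citet{Tsu91}.

Let $r$ be the number of positive exponents. We call $\gamma$ \emph{admissible} if it is positive and is not an exponent, and we put
\[
k(\gamma)=\#\{i:\chi_i>\gamma\}.
\]
For $k\le r$ let $\Psi^k_t$ consist of the first $k$ rows of $V^{-1}\Phi_t^{-1}$. By \eqref{reg}, $|\Psi_t^k|\le e^{-\chi_kt+o(t)}$, so we can define
\[
M^k=\int_0^\infty\Psi^k_t\,\partial_\theta S(\theta^*,t,x_t(\theta^*))\,\de t,\qquad
\xi^k=\int_0^\infty\Psi^k_t\,\de W_t .
\]
The $k\times q$ matrix $M^k$ measures the effect of the parameters on the $k$ most unstable directions. The vector $\xi^k$ measures the effect of the noise. It is Gaussian and nondegenerate, since $\Psi^k_t$ has rank $k$. For $k=0$ these objects are empty.

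One class of models has a built-in degeneracy. Put
\[
\nu=1\ \text{ if }\ S(\theta,t,x)=\sum_{j=1}^q\theta_jS_j(x)\ \text{ with bounded }S_j,\qquad \nu=0\ \text{ otherwise}.
\]
If $\nu=1$, then $x_t(c\theta)=x_{ct}(\theta)$, so rescaling $\theta$ has no effect on the unstable directions. We remove this direction by freezing the first coordinate. For $J\supset J^*$ let
\[
\cH_J=\{h\in\R^q:\ \supp h\subset J,\ \text{and }h_1=0\text{ if }\nu=1\},
\]
a space of dimension $|J|-\nu$. Put $\cH=\cH_{\{1,\dots,q\}}$.

\begin{assumption}\label{A4}
We have $q\ge r+\nu$. For every admissible $\gamma$ and every $J\supset J^*$, the restriction of $M^{k(\gamma)}$ to $\cH_J$ has full rank.
\end{assumption}

For a given true drift this is a condition of general position on the dictionary. It asks that finitely many minors be nonzero, and the $j$-th column of $M^k$ is a linear function of the field $\partial_{\theta_j}S(\theta^*,\cdot,\cdot)$.

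\subsection{The estimators}

The Lasso-type estimator $\hat\theta^\ve$ is any measurable minimizer of \eqref{contrast} over $\bar\Theta$. For $p=0$ the sum counts the nonzero coordinates. For $J\supset J^*$, the minimum distance estimator $\bar\theta^J$ minimizes $R(\theta)$ over the points of $\bar\Theta$ with support in $J$. Thus $\bar\theta^{J^*}$ is the oracle estimator. For $\theta$ near $\theta^*$ we measure the error by
\[
h(\theta)=\ve^{-1}(\theta^\circ-\theta^*)\in\cH,\qquad
\theta^\circ=\begin{cases}\theta,&\nu=0,\\ (\theta_1^*/\theta_1)\,\theta,&\nu=1.\end{cases}
\]

\section{Asymptotic properties of the estimators}\label{sec3}

Assumptions \ref{A1}--\ref{A3} are in force from now on. Most arguments are carried out for a fixed path of $W$. Outside a null set, $|W_t|=O(1+t)$, the path is not $C^1$ on $[0,1]$, and $\xi^k\notin M^k\cH_J$ whenever $|J|-\nu<k$. Wiener integrals are defined pathwise by integration by parts. Constants may depend on the path, parameters may depend on $\ve$, and the symbols $o$ and $O$ refer to $\ve\to0$ unless another limit is evident.

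\subsection{Following the observed path}

We treat the initial value and the noise level as further parameters. For $\vt=(\theta,z,\sigma)$ let $y(\vt)$ solve
\[
y_t=z+\int_0^tS(\theta,u,y_u)\,\de u+\sigma W_t .
\]
Then $X=y(\theta^*,x_0,\ve)$ and $x(\theta,z)=y(\theta,z,0)$. Put $\vt^*=(\theta^*,x_0,0)$. Write $y_{n+1}=f_n(y_n,\vt)$ for the map from time $n$ to time $n+1$, which does not depend on $z$. By Gronwall's lemma, $|\partial_yf_n|\le C$, $|\partial_\vt f_n|\le C(1+n)$, and $\partial_yf_n$ is Lipschitz in $(y,\vt)$ with constant $C(1+n)$. For $\Delta=(\Delta_\theta,\Delta_z,\Delta_\sigma)$ let
\[
\cM^k\Delta=M^k\Delta_\theta+\Psi_0^k\Delta_z+\xi^k\Delta_\sigma .
\]
The first lemma says that two trajectories separate at a rate below $\gamma$ essentially when their parameters differ by an element of $\ker\cM^{k(\gamma)}$.

\begin{lemma}\label{L1}
Let $\gamma$ be admissible, $k=k(\gamma)$ and $a>0$. Let $\eta>0$ be so small that $4\eta\tau<a$ and all points of $[\gamma-4\eta,\gamma+4\eta]$ are admissible. Let $\bar z\in G_\eta$, possibly depending on $\ve$, with orbit $\bar z_n=x_n(\theta^*,\bar z)$ and matrices $F_n$ as in \eqref{frames}. Let $L$ consist of the first $k$ rows of $F_T^{-1}$. Suppose that
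\begin{equation}\label{follow}
|\vt-\vt^*|+\max_{n\le T}|y_n(\vt)-\bar z_n|=O(\ve^a),
\end{equation}
and write $w=y(\vt+\Delta)-y(\vt)$.

(i) If $\vt+\Delta$ also satisfies \eqref{follow}, then
\[
\cM^k\Delta=o\big(|\Delta|+e^{-(\gamma+\eta)T}|Lw_T|\big)=o\big(|\Delta|+e^{-\gamma T}|w_T|\big).
\]

(ii) Let $E$ be a fixed $k$-dimensional subspace on which $\cM^k$ is injective, and let $\Pi$ be the projection onto $\ker\cM^k$ along $E$. If $e^{\gamma T}|\Delta^0|=O(\ve^a)$, then for small $\ve$ there is $\Delta\in\Delta^0+E$ with
\[
\Delta=\Pi\Delta^0+o(|\Delta^0|),\qquad Lw_T=0,\qquad\sup_{t\le T}e^{-\gamma t}|w_t|=O(|\Delta^0|).
\]
In particular $\|w\|=O(e^{\gamma T}|\Delta^0|)$.

The estimates are uniform once the constants in the hypotheses are fixed.
\end{lemma}

\begin{proof}
We omit the superscript $k$. Consider all linear systems
\begin{equation}\label{lin}
w_0=\Delta_z,\qquad w_{n+1}=A_nw_n+B_n\Delta,\quad 0\le n<T,
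\end{equation}
in which $A_n$ and $B_n$ are averages of $\partial_yf_n$ and $\partial_\vt f_n$ over points within distance $\ve^{3a/4}$ of $(\bar z_n,\vt^*)$. The bounds below are uniform over these systems. Since $\partial_yf_n(\bar z_n,\vt^*)=F_{n+1}e^\chi F_n^{-1}$ and $2\eta\tau<a/2$,
\begin{equation}\label{diag}
F_{n+1}^{-1}A_nF_n=e^\chi+O(Te^{2\eta T}\ve^{3a/4})=e^\chi+O(\ve^{a/4}).
\end{equation}
Let $\beta=\gamma\pm\eta$ and $u_n=e^{-\beta n}F_n^{-1}w_n$. As $\beta>\eta$, we have
\[
u_{n+1}=e^{-\beta}e^{\chi}u_n+g_n,\qquad|g_n|\le o(1)|u_n|+C|\Delta| .
\]
The first $k$ diagonal entries of $e^{-\beta}e^\chi$ are larger than one, and the others are smaller than one. Solve for the first $k$ coordinates backward from $T$ and for the others forward from $0$. Summing geometric series gives
\[
\max_n|u_n|\le C\big(|u_0|+e^{-\beta T}|Lw_T|+\max_n|g_n|\big).
\]
Absorbing the term $o(1)\max_n|u_n|$, we obtain
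\begin{equation}\label{growth}
|w_n|\le Ce^{(\beta+\eta)n}\rho,\qquad\rho=|\Delta|+e^{-\beta T}|Lw_T| .
\end{equation}

Let $A_n^*,B_n^*$ be the derivatives of $f_n$ at $(x_n(\theta^*),\vt^*)$. By \eqref{follow}, $\bar z\to x_0$, so $A_n\to A_n^*$ and $B_n\to B_n^*$ for each fixed $n$. We have $\Psi_{n+1}A_n^*=\Psi_n$ and, by variation of constants, $\cM\Delta=\Psi_0\Delta_z+\sum_{n\ge0}\Psi_{n+1}B_n^*\Delta$. Summing the increments of $\Psi_nw_n$ therefore gives
\[
\cM\Delta=\Psi_Tw_T-\sum_{n<T}\Psi_{n+1}\big[(A_n-A_n^*)w_n+(B_n-B_n^*)\Delta\big]+\sum_{n\ge T}\Psi_{n+1}B_n^*\Delta .
\]
Now $|\Psi_n|\le Ce^{-(\gamma+4\eta)n}$ and $\beta+\eta\le\gamma+2\eta$. By \eqref{growth} and dominated convergence,
\begin{equation}\label{constraint}
\cM\Delta=o(\rho).
\end{equation}

(i) By the mean value formula the difference $w$ solves a system \eqref{lin}. Apply \eqref{constraint} with $\beta=\gamma+\eta$, and note that $|L|\le K_\eta e^{\eta T}$.

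(ii) Take $\beta=\gamma-\eta$. Suppose a solution of \eqref{lin} has $\Delta\in\Delta^0+E$ and $Lw_T=0$. Then \eqref{constraint} gives $\Delta-\Pi\Delta^0=(\cM|_E)^{-1}\cM\Delta=o(|\Delta|)$. Together with \eqref{growth}, this yields a constant $C_1$ such that
\begin{equation}\label{ball}
|\Delta|\le C_1|\Delta^0|,\qquad|w_n|\le C_1e^{\gamma n}|\Delta^0|,\quad n\le T.
\end{equation}
The case $\Delta^0=0$ shows that the $k$ linear equations $Lw_T=0$ have exactly one solution $\Delta\in\Delta^0+E$. This solution depends continuously on the coefficients.

The pairs $(\Delta,(w_n))$ satisfying \eqref{ball} form a compact convex set. Given such a pair, define $A_n,B_n$ by averaging over the segment from $(y_n(\vt),\vt)$ to $(y_n(\vt)+w_n,\vt+\Delta)$. This segment is within $O(\ve^a)$ of $(\bar z_n,\vt^*)$. Map the pair to the solution just found for these coefficients. The map is continuous and sends the set into itself, so it has a fixed point by Brouwer's theorem. At a fixed point, $y_n(\vt)+w_n=y_n(\vt+\Delta)$ for all $n\le T$. Finally, $|w_t|\le C(|w_n|+(1+n)|\Delta|)$ for $t\in[n,n+1]$.
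\end{proof}

When $\tau\chi_1>1$, the orbit of $x_0$ cannot serve as the reference orbit for $X$ in Lemma \ref{L1}. The next lemma provides another one, by a comparison of volumes.

\begin{lemma}\label{L2}
For every sufficiently small $\eta>0$, with probability tending to one there is $\bar z\in G_\eta$ such that $\max_{n\le T}|X_n-x_n(\theta^*,\bar z)|\le(1+\sqrt d)\sqrt\ve$.
\end{lemma}

\begin{proof}
Take $a=1/2$, an admissible $\gamma$ with $k(\gamma)=r$ and $\gamma\tau<1/4$, and $\eta$ as in Lemma \ref{L1}. Let $E$ be the span of $v_1,\dots,v_r$ in the variable $z$, and let $\zeta=\sum_{i\le r}\xi^r_iv_i$. Then $\Pi(0,0,\ve)=(0,-\ve\zeta,\ve)$. Let $D$ be the closed set of points $z$ such that $y(\theta^*,z,\ve)$ stays within $\sqrt{d\ve}$ of the orbit of some point of $G_\eta$ at the times $n\le T$. We first prove that, for a fixed path and every $b>0$,
\begin{equation}\label{vol}
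{\rm vol}\big(B(x_0,\ve b)\setminus D\big)=o(\ve^d).
\end{equation}

\emph{Step 1: itineraries.} Fix $b'<b$ and put $B'=B(x_0+\ve\zeta,\ve b')$. By Assumption \ref{A3}, $G_\eta$ fills a fraction $1-o(1)$ of $B'$. Take a grid of open cubes of side $\sqrt\ve$ with a uniformly distributed shift. A given sequence of $T+1$ points comes within $\ve^{2/3}$ of a face with probability $O(T\ve^{1/6})$. Let $G'$ be the set of points of $G_\eta\cap B'$ whose noiseless orbit stays farther than $\ve^{2/3}$ from all faces at the times $n\le T$. By Fubini's theorem we can fix the shift so that ${\rm vol}(G')=(1-o(1)){\rm vol}(B')$.

The itinerary of an orbit is the sequence of cubes it visits at the times $0,\dots,T$. Partition $G'$ into classes $G'_\iota$ according to the itinerary $\iota$. Let $D_\iota$ be the set of $z\in B(x_0,\ve b)$ for which $y(\theta^*,z,\ve)$ has itinerary $\iota$. As $\iota$ runs over the nonempty classes, the sets $D_\iota$ are disjoint subsets of $D$. We shall show that, uniformly in $\iota$,
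\begin{equation}\label{cell}
{\rm vol}(D_\iota)\ge(1-o(1))\,{\rm vol}(G'_\iota).
\end{equation}
Summing over $\iota$ and letting $b'\uparrow b$ then gives \eqref{vol}.

\emph{Step 2: a change of variables.} Choose $\bar z\in G'_\iota$, with its matrices $F_n$ and $L$. Let $\pi$ consist of the last $d-r$ rows of $V^{-1}$, so that $\ker\pi=E$, and put
\[
\Gamma_\sigma(z)=\big(Ly_T(\theta^*,z,\sigma),\ \pi z\big)\in\R^d .
\]
Condition \eqref{follow} holds for $(\theta^*,z,0)$ with $z\in G'_\iota$, and for $(\theta^*,z,\ve)$ with $z\in D_\iota$.

If $z,z'\in G'_\iota$ and $\Gamma_0(z)=\Gamma_0(z')$, then $z'-z\in E$, and Lemma \ref{L1}(i) gives $\Psi^r_0(z'-z)=o(|z'-z|)$. Hence $\Gamma_0$ is injective on $G'_\iota$ for small $\ve$.

Next apply Lemma \ref{L1}(ii) at $(\theta^*,z,0)$, $z\in G'_\iota$, with $\Delta^0=(0,0,\ve)$. We obtain $z'=z-\ve\zeta+o(\ve)$ with $\Gamma_\ve(z')=\Gamma_0(z)$. The noisy orbit of $z'$ is within $O(\ve e^{\gamma T})=o(\ve^{2/3})$ of the noiseless orbit of $z$, so $z'\in D_\iota$. Thus $\Gamma_0(G'_\iota)\subset\Gamma_\ve(D_\iota)$, and the area formula gives
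\begin{equation}\label{area}
\int_{G'_\iota}|\det\partial_z\Gamma_0|\,\de z\le\int_{D_\iota}|\det\partial_z\Gamma_\ve|\,\de z .
\end{equation}

\emph{Step 3: the Jacobians.} If $r=0$, the two Jacobians are the same constant. Otherwise let $A_n$ be $\partial_yf_n$ along an orbit of either kind, and write
\[
F_n^{-1}A_{n-1}\cdots A_0\,(v_1,\dots,v_r)=\binom{P_n}{Q_n},
\]
where $P_n$ is $r\times r$. The Jacobian equals $|\det P_T|/|\det V|$.

The matrix $P_0^{-1}$ exists and is uniformly bounded for small $\ve$. If not, letting $\bar z\to x_0$ would produce a matrix $U$ satisfying \eqref{frames} at $x_0$, and a nonzero $v\in E$ such that the first $r$ coordinates of $U^{-1}v$ vanish. Then $|\Phi_nv|\le Ce^{\eta n}$. But \eqref{reg} gives $|\Phi_nv|\ge e^{\chi_rn-o(n)}$, and $\chi_r>\eta$.

Put $\Lambda_n=Q_nP_n^{-1}$. As long as $|\Lambda_n|\le|\Lambda_0|+1$, formula \eqref{diag} gives
\begin{align*}
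P_{n+1}&=\big({\rm diag}(e^{\chi_1},\dots,e^{\chi_r})+O(\ve^{1/8})\big)P_n,\\
|\Lambda_{n+1}|&\le e^{-\chi_r}|\Lambda_n|+O(\ve^{1/8}).
\end{align*}
By induction these relations hold for all $n<T$. Consequently
\[
\det P_T=e^{T(\chi_1+\dots+\chi_r)}\det P_0\,\big(1+O(T\ve^{1/8})\big).
\]
Since $P_0$ depends only on $\bar z$, both integrands in \eqref{area} equal the same positive constant up to a factor $1+o(1)$. This proves \eqref{cell} and \eqref{vol}.

\emph{Step 4: return to $x_0$.} For $|v|\le b\le1$, the process
\[
Y_t=y_t(\theta^*,x_0+\ve v,\ve)-\ve v(1-t)^+
\]
starts at $x_0$. It solves \eqref{model} with $\de W_t$ replaced by $\de W_t+\phi_t\de t$, where $\phi$ is adapted and $|\phi_t|\le C|v|{\bf 1}_{\{t\le1\}}$ with a nonrandom $C$. By Girsanov's theorem and Pinsker's inequality, the laws of $Y$ and $X$ are within $Cb$ in total variation. If $x_0+\ve v\in D$, then $Y$ satisfies the conclusion of the lemma. So the probability that $X$ fails it is at most $P(x_0+\ve v\notin D)+Cb$. Average over $|v|\le b$, use \eqref{vol} and bounded convergence, and let $b\to0$.
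\end{proof}

Convergence in probability can be checked along subsequences. By Lemma \ref{L2}, the Borel--Cantelli lemma and a diagonal argument, every sequence $\ve\to0$ has a subsequence with the following property: almost surely, for each small rational $\eta$, the conclusion of Lemma \ref{L2} holds eventually. \emph{In the remaining proofs we work along such a subsequence, with a fixed path}, and we pass to further subsequences without comment.

We say that $\vt$ is \emph{close to $X$} if, for some $a>0$,
\[
|\vt-\vt^*|+\max_{n\le T}|y_n(\vt)-X_n|=O(\ve^a).
\]
Lemma \ref{L1} now applies at every such $\vt$ and for every admissible $\gamma$: take $a\le1/2$, then $\eta$ small, and $\bar z$ from Lemma \ref{L2}. The next lemma shows that $(\theta,z,0)$ is close to $X$ whenever $R(\theta,z)$ is bounded by a positive power of $\ve$.

\begin{lemma}\label{L3}
For small $\ve$, all $\theta\in\bar\Theta$ and all $z\in\R^d$,
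\begin{gather*}
\ve+|\theta-\theta^*|+|z-x_0|\le CR(\theta,z),\\
\sup_{t\le T}|X_t-x_t(\theta,z)|\le CT\,R(\theta,z).
\end{gather*}
\end{lemma}

\begin{proof}
Let $g=x(\theta,z)-x(\theta^*)$, and let $\|g\|_0$ be its norm in $L_2[0,T_0]$. Then $\|g\|_0\le R(\theta,z)+C\ve$. For $u\le u_0\le T_0$, Gronwall's lemma gives $|z-x_0|\le C(|g_u|+u_0|\theta-\theta^*|)$. Averaging over $u$, and using Assumption \ref{A2}, we get
\begin{gather*}
|z-x_0|\le C\big(u_0^{-1/2}\|g\|_0+u_0|\theta-\theta^*|\big),\\
c|\theta-\theta^*|\le\|g\|_0+C|z-x_0| .
\end{gather*}
With $u_0$ small, it follows that $|\theta-\theta^*|+|z-x_0|\le C(R(\theta,z)+\ve)$.

Suppose that $R(\theta,z)=o(\ve)$ along a subsequence. Then $\ve^{-1}(\theta-\theta^*,z-x_0)$ has a limit point $v$, and the derivative of $y$ at $\vt^*$ in the direction $(v,-1)$ vanishes on $[0,1]$. This is impossible, because that derivative is $-W$ plus a $C^1$ function. The first inequality follows.

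For $w=X-x(\theta,z)$ and $t,u\in[n,n+1]$, Gronwall's lemma gives $|w_t|\le C(|w_u|+|\theta-\theta^*|+(1+n)\ve)$. Integrating in $u$ gives the second inequality.
\end{proof}

\begin{lemma}\label{L4}
Let Assumption \ref{A4} hold. Let $\gamma$ be admissible, $k=k(\gamma)$ and $J\supset J^*$.

(i) If $R(\theta)=O(\ve^a)$ for some $a>0$, then
\[
M^kh(\theta)-\xi^k=o\big(1+|h(\theta)|+\ve^{-1}e^{-\gamma T}R(\theta)\big).
\]

(ii) If in addition $\supp\theta\subset J$ and $|J|<k+\nu$, then
\[
\ve e^{\gamma T}(1+|h(\theta)|)=o(R(\theta)).
\]

(iii) Let $\gamma\tau<1$ and $|J|\ge k+\nu$. The equation $M^kh=\xi^k$ has a solution in $\cH_J$. For every such solution $h$ there is $\theta=\theta^*+\ve h+o(\ve)$ with $\supp\theta\subset J$ and $R(\theta)=O(\ve e^{\gamma T})$.
\end{lemma}

\begin{proof}
(i) If $\nu=1$, then $x_t(\theta^\circ)=x_{ct}(\theta)$, where $|c-1|\le CR(\theta)$ by Lemma \ref{L3}, and the drift is bounded. So $R(\theta^\circ)\le CT^2R(\theta)$ for both values of $\nu$. By Lemma \ref{L3}, $(\theta^\circ,x_0,0)$ is close to $X$ and $|X_T-x_T(\theta^\circ)|\le CT^3R(\theta)$. Apply Lemma \ref{L1}(i) at $\vt=(\theta^*,x_0,\ve)$ with $\Delta=\ve(h(\theta),0,-1)$, using a slightly larger $\gamma$ to absorb the factor $T^3$.

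(ii) Here $M^k$ is injective on $\cH_J$ and $\xi^k\notin M^k\cH_J$. Hence $|M^kh-\xi^k|\ge c'(1+|h|)$ on $\cH_J$ for some $c'>0$, and (i) gives the claim.

(iii) By Assumption \ref{A4}, $M^k$ is bijective on some $k$-dimensional subspace $E\subset\cH_J$. Apply Lemma \ref{L1}(ii) at $(\theta^*,x_0,\ve)$ with $\Delta^0=\ve(h,0,-1)$, which lies in $\ker\cM^k$.
\end{proof}

\subsection{Consistency beyond the predictability horizon}

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A4} hold, let $J\supset J^*$ and put $j=|J|-\nu$.

(i) If $\tau\chi_{j+1}<1$, then $\bar\theta^J$ is consistent, and
\[
R(\bar\theta^J)=\ve^{1-\tau\chi_{j+1}^++o_P(1)},\qquad|h(\bar\theta^J)|\le\ve^{o_P(1)} .
\]
If moreover $j\ge1$ and $\chi_j>\chi_{j+1}^+$, then $h(\bar\theta^J)$ converges in probability to the Gaussian vector $h\in\cH_J$ that solves $M^jh=\xi^j$.

(ii) If $\tau\chi_{j+1}\ge1$, then $R(\bar\theta^J)\ge\ve^{o_P(1)}$.
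\end{theorem}

\begin{proof}
Write $\theta=\bar\theta^J$. In case (i), every admissible $\gamma\in(\chi_{j+1}^+,1/\tau)$ has $k(\gamma)\le j$, so Lemma \ref{L4}(iii) gives
\begin{equation}\label{upper}
R(\theta)=O(\ve e^{\gamma T}).
\end{equation}
Consistency follows from Lemma \ref{L3}. If $\chi_{j+1}\le0$, the two displayed estimates follow from Lemma \ref{L3} and \eqref{upper} as $\gamma\downarrow0$. If $\chi_{j+1}>0$, every admissible $\gamma'<\chi_{j+1}$ has $k(\gamma')>j$, and Lemma \ref{L4}(ii) gives
\begin{equation}\label{lower}
\ve e^{\gamma'T}(1+|h(\theta)|)=o(R(\theta)).
\end{equation}
The estimates follow when $\gamma$ and $\gamma'$ tend to $\chi_{j+1}$.

If $\chi_j>\chi_{j+1}^+$, we can take $k(\gamma)=j$ in \eqref{upper}. Lemma \ref{L4}(i) then gives $M^jh(\theta)-\xi^j=o(1+|h(\theta)|)$. The limit follows, since $M^j$ is bijective on $\cH_J$.

In case (ii), suppose that $R(\theta)\le\ve^a$ along a subsequence, with $a>0$. Then \eqref{lower} holds for every admissible $\gamma'<\chi_{j+1}$. Taking $\gamma'\tau>1-a$ gives a contradiction.
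\end{proof}

\begin{remark}[The oracle can be inconsistent]\label{example}
The horizon for consistency cannot be improved in general. Take $d=q=2$, $\Theta=(-2,2)^2$, $\theta^*=(1,0)$ and
\begin{gather*}
S(\theta,t,x)=x+g(\theta)+\big(\theta_1(\cos t-\sin t),\,0\big),\\
g(\theta)=(\theta_1^2-1,\ \theta_1^3-\theta_1+\theta_2).
\end{gather*}
Then $x_t(\theta)=e^tx_0+(e^t-1)g(\theta)+(\theta_1\sin t,0)$. All assumptions hold, with $\nu=0$, $\chi_1=\chi_2=1$ and $M^2=\partial_\theta g(\theta^*)$. Putting $\xi=\int_0^\infty e^{-t}\de W_t$, we have, uniformly in $\theta$,
\[
R(\theta)=\big((e^{2T}-1)/2\big)^{1/2}\,|\ve\xi-g(\theta)|+O(\sqrt T).
\]
If $\tau>1$, the oracle therefore minimizes $|\ve\xi-g(\theta_1,0)|$ up to $o(\ve)$. The curve $g(\cdot,0)$ passes through the origin at $\theta_1=\pm1$, with tangents $(\pm2,2)$. The second tangent line is nearer to $\xi$ when $\xi_1\xi_2<0$. So the oracle converges to $(-1,0)$ with probability $1/2$. By Theorem \ref{T1}, the estimator that also uses the superfluous parameter $\theta_2$ is asymptotically normal for every $\tau$.
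\end{remark}

\subsection{Size of the selected model}

The next theorem is the main result.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A4} hold. Let $0\le p<1$ and $\lambda_\ve=\ve^{\alpha+o(1)}$ with $0<\alpha<1-p$. Suppose that $\gamma_*=(1-p-\alpha)/\tau$ is not a Lyapunov exponent, and put $k=k(\gamma_*)$. Then, with probability tending to one,
\[
\supp\hat\theta^\ve\supset J^*\qquad\text{and}\qquad|\supp\hat\theta^\ve|=\max(s,\ k+\nu).
\]
\end{theorem}

\begin{proof}
Write $\hat\theta=\hat\theta^\ve$, $\lambda=\lambda_\ve$, $\ell=\max(s,k+\nu)$, $\delta=\lambda\ve^p$ and
\[
N(\theta)=\sum_{j>s}|\theta_j|^p .
\]
Choose admissible $\gamma_-<\gamma_*<\gamma_+$ with $k(\gamma_\pm)=k$. Then
\begin{equation}\label{gap}
\ve e^{\gamma_-T}=o(\delta),\qquad\delta=o(\ve e^{\gamma_+T}).
\end{equation}
The first $s$ coordinates of $\theta^*$ are nonzero, so $\sum_{j\le s}(|\theta_j|^p-|\theta_j^*|^p)=O(|\theta-\theta^*|)$ on $\bar\Theta$. By Lemma \ref{L3}, uniformly in $\theta$,
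\begin{equation}\label{basic}
Z_\ve(\theta)=(1+O(\lambda))R(\theta)+\lambda N(\theta)+\text{const}.
\end{equation}
Apply Lemma \ref{L4}(iii) with $\gamma_-$ to a set of $\ell$ indices containing $J^*$. It gives $\theta'=\theta^*+O(\ve)$ with at most $\ell$ nonzero coordinates and $R(\theta')=o(\delta)$. From \eqref{basic} and the minimality of $\hat\theta$ we get
\begin{equation}\label{key}
R(\hat\theta)=O(\delta),\qquad N(\hat\theta)\le N(\theta)+o(\ve^p)\ \text{ whenever }R(\theta)=o(\delta).
\end{equation}
In particular $(\hat\theta,x_0,0)$ is close to $X$ and $\hat\theta\to\theta^*$. Hence $J=\supp\hat\theta$ contains $J^*$.

\emph{Lower bound.} If $|J|<k+\nu$, Lemma \ref{L4}(ii) gives $\ve e^{\gamma_+T}=o(R(\hat\theta))$. This contradicts \eqref{gap} and \eqref{key}. Thus $|J|\ge\ell$.

\emph{Upper bound.} For $p=0$, \eqref{key} with $\theta=\theta'$ gives $|J|-s\le\ell-s+o(1)$, as required. Let $p>0$ and suppose that $|J|>\ell$. Let $i\in J$ minimize $|\hat\theta_i|$, and call the minimum $m$. By \eqref{key}, $N(\hat\theta)=O(\ve^p)$, so $i>s$ and $m=O(\ve)$.

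The set $J\setminus\{i\}$ contains $J^*$ and has at least $k+\nu$ elements. So $M^k$ is bijective on some $E\subset\cH_{J\setminus\{i\}}$. We may assume that $i$, $J$ and $E$ do not depend on $\ve$. Let ${\bf 1}_i$ be the $i$-th coordinate vector in the variable $\theta$. Put $b=c_0\Pi{\bf 1}_i$, where $c_0>0$ is so small that $|b|\le1/2$. Then $\supp b\subset J$ and $b_i=c_0$. Apply Lemma \ref{L1}(ii) at $(\hat\theta,x_0,0)$, with $\gamma_-$ and $\Delta^0=\pm c_0m{\bf 1}_i$. It gives points $\theta^\pm=\hat\theta\pm mb+o(m)$ of $\Theta$ with
\[
|R(\theta^\pm)-R(\hat\theta)|=O(e^{\gamma_-T}m)=o(\delta m/\ve)=o(\lambda m^p).
\]
No coordinate changes sign on the segment from $\hat\theta-mb$ to $\hat\theta+mb$. Hence every term of the penalty is concave on this segment, and the $i$-th term has second difference
\[
\big((1+c_0)^p+(1-c_0)^p-2\big)m^p=-c_1m^p,\qquad c_1>0 .
\]
The errors $o(m)$ change the sum of $p$-th powers by $o(m^p)$, because $\big||u+v|^p-|u|^p\big|\le|v|^p$. Therefore
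\[
Z_\ve(\theta^+)+Z_\ve(\theta^-)-2Z_\ve(\hat\theta)\le-(c_1-o(1))\lambda m^p<0,
\]
which contradicts the minimality of $\hat\theta$.
\end{proof}

Thus a longer record can give a worse model. For each $i$ with $s-\nu<i\le r$, the number of false terms rises by one when $\tau$ crosses $(1-p-\alpha)/\chi_i$.

\begin{remark}[Least squares]
Theorem \ref{T2} also holds for the contrast $R(\theta)^2+\lambda_\ve\sum_j|\theta_j|^p$, with $p<\alpha<2-p$ and $\gamma_*=(1-(\alpha+p)/2)/\tau$. Indeed, put $\delta^2=\lambda\ve^p$. Then \eqref{gap} holds and $\lambda=o(\delta)$. The contrast equals $R^2+O(\lambda R)+\lambda N+\text{const}$, which gives \eqref{key}. In the last step $R^2$ changes by $O(\delta e^{\gamma_-T}m)=o(\lambda m^p)$. The rest of the proof is unchanged.
\end{remark}

If $p<1$ and $\tau\chi_{s+1-\nu}<1-p$, Theorem \ref{T2} gives correct selection for small $\alpha$. Beyond this horizon no choice of $\lambda_\ve$ helps.

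\begin{theorem}\label{T3}
Let Assumptions \ref{A1}--\ref{A4} hold, $0<p\le1$ and $\tau\chi_{s+1-\nu}>1-p$. Let $\lambda_\ve\ge0$ depend on the data in any measurable way.

(i) If $\lambda_\ve=o_P(1)$, then $P(\supp\hat\theta^\ve=J^*)\to0$.

(ii) If $S$ is bounded, then, with no condition on $\lambda_\ve$,
\[
P\big(\supp\hat\theta^\ve=J^*,\ |\hat\theta^\ve-\theta^*|\le T\ve^p\big)\to0 .
\]
\end{theorem}

\begin{proof}
Choose admissible $\gamma_0<\gamma$ with $\gamma_0\tau<1$ and $(1-p)/\tau<\gamma<\chi_{s+1-\nu}$. Lemma \ref{L4}(iii), applied to the full model, gives $\theta'=\theta^*+O(\ve)$ with $R(\theta')=O(\ve e^{\gamma_0T})$. Suppose that the event in question occurs along a subsequence. We claim that
\begin{equation}\label{any}
R(\hat\theta^\ve)=O(\ve e^{\gamma_0T}+T^3\ve^p).
\end{equation}
In case (i) we may assume that $\lambda_\ve\to0$ for the fixed path. Then \eqref{any} follows from \eqref{basic} by comparison with $\theta'$. In case (ii), $R=O(T^2)$ on $\bar\Theta$. Comparison with a fixed point $c\theta^*\in\Theta$, $0<c<1$, gives $\lambda_\ve=O(T^2)$. Comparison with $\theta'$ then gives \eqref{any}.

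The right side of \eqref{any} is bounded by a positive power of $\ve$ and is $o(\ve e^{\gamma T})$. Since $s<k(\gamma)+\nu$, this contradicts Lemma \ref{L4}(ii) with $J=J^*$.
\end{proof}

\subsection{Asymptotic distribution}

\begin{theorem}\label{T4}
Let the hypotheses of Theorem \ref{T2} hold.

(i) If $k+\nu\le s$, then $\hat\theta^\ve$ satisfies all the conclusions that Theorem \ref{T1}(i) gives for the oracle $\bar\theta^{J^*}$.

(ii) If $k+\nu>s$ and $p>0$, then the distance from $h(\hat\theta^\ve)$ to the set
\begin{equation}\label{bp}
\arg\min\Big\{\sum_{j>s}|h_j|^p:\ h\in\cH,\ M^kh=\xi^k\Big\}
\end{equation}
tends to zero in probability.
\end{theorem}

\begin{proof}
(i) We have $\chi_{s+1-\nu}<\gamma_*<1/\tau$, and $\supp\hat\theta^\ve=J^*$ by Theorem \ref{T2}. By \eqref{basic}, $R(\hat\theta^\ve)\le(1+o(1))R(\bar\theta^{J^*})$. So $\hat\theta^\ve$ satisfies \eqref{upper}. Apart from the support, this is the only property of the estimator used in the proof of Theorem \ref{T1}(i).

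(ii) Put $\hat h=h(\hat\theta^\ve)$. Then $N(\hat h)=(1+o(1))\ve^{-p}N(\hat\theta^\ve)=O(1)$. Lemma \ref{L4}(i) with $\gamma_+$, together with \eqref{gap} and \eqref{key}, gives $M^k\hat h-\xi^k=o(1+|\hat h|)$. Since $M^k$ is injective on $\cH_{J^*}$, the vector $\hat h$ is bounded, and each of its limit points $h$ satisfies $M^kh=\xi^k$.

Let $h'\in\cH$ be any solution of this equation. Lemma \ref{L4}(iii) with $\gamma_-$ gives $\theta=\theta^*+\ve h'+o(\ve)$ with $R(\theta)=o(\delta)$. By \eqref{key}, $N(h)\le N(h')$. So every limit point belongs to \eqref{bp}.
\end{proof}

\begin{remark}[A reproducible false term]
Suppose that $p>0$ and $k+\nu=s+1$. Let $u\ne0$ be orthogonal to $M^k\cH_{J^*}$. The constraint on the false coordinates in \eqref{bp} becomes $\sum_{j>s}(u^\top M^k)_jh_j=u^\top\xi^k$. The minimum is attained by using only an index that maximizes $|(u^\top M^k)_j|$. If this index is unique, it does not depend on the noise. Independent repetitions of the experiment from $x_0$ then select the same false term with probability tending to one.
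\end{remark}

\section{Adaptive version and free initial value}\label{sec4}

Following \citet{Zou06} and \citet{DI18}, let $\tilde\theta^\ve$ minimize $R(\theta)+\sum_j\lambda_{\ve,j}|\theta_j|$ over $\bar\Theta$, with nonnegative weights.

\begin{assumption}\label{A5}
For some $\kappa\in(0,1)$, $\lambda_{\ve,j}=o_P(1)$ if $j\le s$, and $\lambda_{\ve,j}=\ve^{-\kappa+o_P(1)}$ if $j>s$.
\end{assumption}

One may take $\lambda_{\ve,j}=\ve^{1-\kappa}/(\ve+|\check\theta_j|)$, where $\check\theta$ is the minimum distance estimator on $[0,T_0]$. Indeed $\check\theta-\theta^*=O_P(\ve)$ by Assumption \ref{A2}.

\begin{theorem}[Oracle properties]\label{T5}
Let Assumptions \ref{A1}--\ref{A5} hold. Suppose that $\kappa/\tau$ is not a Lyapunov exponent, and put $k=k(\kappa/\tau)$. With probability tending to one, $\supp\tilde\theta^\ve$ contains $J^*$ and has at least $k+\nu$ elements. If $k+\nu\le s$, then $P(\supp\tilde\theta^\ve=J^*)\to1$, and $\tilde\theta^\ve$ satisfies all the conclusions that Theorem \ref{T1}(i) gives for the oracle.
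\end{theorem}

\begin{proof}
We may assume that the convergences in Assumption \ref{A5} hold for the fixed path. Choose admissible $\gamma_-<\kappa/\tau<\gamma_+$ with $k(\gamma_\pm)=k$. As in \eqref{basic}, the contrast equals
\[
(1+o(1))R(\theta)+\sum_{j>s}\lambda_{\ve,j}|\theta_j|+\text{const}.
\]
Let $v$ be $\tilde\theta^\ve$ with its first $s$ coordinates replaced by zero. Comparison with a point given by Lemma \ref{L4}(iii) for $\gamma_-$ yields
\[
R(\tilde\theta^\ve)\le\ve^{1-\kappa+o(1)}=o(\ve e^{\gamma_+T}),\qquad|v|\le\ve^{1+o(1)} .
\]
The first assertion follows from Lemmas \ref{L3} and \ref{L4}(ii).

Let $k+\nu\le s$ and suppose that $v\ne0$. Apply Lemma \ref{L1}(ii) at $(\tilde\theta^\ve,x_0,0)$ with $\gamma_-$, $\Delta^0=(-v,0,0)$ and $E\subset\cH_{J^*}$. It gives a parameter supported in $J^*$. Passing to this parameter changes the distance and the penalty on $J^*$ by $O(e^{\gamma_-T}|v|)$. It lowers the rest of the penalty by $\ve^{-\kappa+o(1)}|v|$. Since $\gamma_-\tau<\kappa$, the contrast decreases, a contradiction. Hence $v=0$, and we conclude as in Theorem \ref{T4}(i).
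\end{proof}

Taking $\kappa$ near one extends correct selection to the whole range $\tau\chi_{s+1-\nu}<1$. Beyond it, Remark \ref{example} shows that even the oracle can fail. To go further, the unstable directions need degrees of freedom that are not terms of the model, and the initial value supplies them. Although $x_0$ is known, let $(\breve\theta^\ve,\breve z^\ve)$ minimize
\[
R(\theta,z)+\lambda_\ve\sum_{j=1}^q|\theta_j|^p
\]
over $\bar\Theta\times\R^d$. A minimizer exists for small $\ve$ by Lemma \ref{L3}.

\begin{theorem}\label{T6}
Let Assumptions \ref{A1}--\ref{A3} hold, $0\le p<1$ and $\lambda_\ve=\ve^{\alpha+o(1)}$ with $0<\alpha<1-p$. For every $\tau$ and every Lyapunov spectrum,
\[
P(\supp\breve\theta^\ve=J^*)\to1,\qquad|\breve\theta^\ve-\theta^*|\le\ve^{1+o_P(1)} .
\]
\end{theorem}

\begin{proof}
Let $\gamma$ be admissible with $2\gamma\tau<1-p-\alpha$. Let $E$ be the span of $v_1,\dots,v_{k(\gamma)}$ in the variable $z$. Lemma \ref{L1}(ii) at $(\theta^*,x_0,\ve)$, with $\Delta^0=(0,0,-\ve)$, gives a point $z$ with $R(\theta^*,z)=O(\ve e^{\gamma T})$. By Lemma \ref{L3}, formula \eqref{basic} holds with $R(\theta,z)$ in place of $R(\theta)$. Hence $R(\breve\theta^\ve,\breve z^\ve)=O(\ve e^{\gamma T})$ and $|\breve\theta^\ve-\theta^*|=O(\ve e^{\gamma T})$. As $\gamma$ can be arbitrarily small, this gives the rate. It also shows that the support contains $J^*$.

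Let $v$ be $\breve\theta^\ve$ with its first $s$ coordinates replaced by zero, and suppose that $v\ne0$. Apply Lemma \ref{L1}(ii) at $(\breve\theta^\ve,\breve z^\ve,0)$ with $\Delta^0=(-v,0,0)$. This removes the false coordinates and otherwise changes only the initial value. The penalty decreases by at least $\lambda_\ve|v|^p$, while the distance changes by
\[
O(e^{\gamma T}|v|)=O(e^{2\gamma T}\ve^{1-p})\,|v|^p=o(\lambda_\ve|v|^p).
\]
This contradicts minimality.
\end{proof}

\begin{remark}
All results concern global minimizers and horizons of order $\log(1/\ve)$. They do not address the computation of the minimizers. The critical values of $\tau$ in Theorem \ref{T2} are not covered, and we do not obtain a limit law for $\breve\theta^\ve$.
\end{remark}

\end{document}
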